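# Spectrum Bandits with Hidden Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential allocation of $c$ channels to $n$ links over $T$ slots when the conflict graph is unknown and a collision cannot be told apart from a fade. With a known graph, the regret is of order $n\sqrt{cT}$ under semi-bandit feedback, and still grows as $\sqrt T$ under bandit feedback. We show that neither guarantee survives the loss of this knowledge. If each link has at most $d$ interferers, the minimax semi-bandit regret is $n\min\{T,\sqrt{(c+d)T}\}$ up to logarithmic factors, in both the stochastic and the adversarial setting. Under bandit feedback, the best exponent of $T$ in a bound polynomial in $n$ and $c$ is $2/3$. Both lower bounds use conflicts that harm only one of the two links involved. When all conflicts are mutual, the known-graph semi-bandit rate can be recovered at an additive cost logarithmic in $T$.

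## 1 Introduction

Lelarge, Proutiere and Talebi [1] model dynamic spectrum access as a linear bandit problem whose actions are the partial colourings of a conflict graph. Their ColorBand-1 algorithm assumes nothing about the radio conditions and has regret $O(n\sqrt{cT\log c})$ when there are enough channels to colour the graph. Like their other policies, it receives the conflict graph as an input.

We ask how far these results can be strengthened by removing that input. Interference depends on propagation, just as channel quality does, and a lost packet does not report why it was lost. The graph is a fixed finite object, so one might expect to pay for it once. But a link that rarely succeeds needs a long time to test for an interferer. If the interferer is itself unharmed, as a hidden terminal may be, the test can require silencing productive links throughout that time.

We determine the resulting cost. Our contributions are as follows.

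- For stochastic problems:
  - (a) Under semi-bandit feedback, every policy has regret $\Omega(n\min\{T,\sqrt{dT}\})$, for horizons up to exponential in $d$. This holds even with one channel and known mean rewards (Theorem 2).
  - (b) Under bandit feedback, every policy has regret $\Omega(T^{2/3})$ over a similar range of horizons (Theorem 3).
- For adversarial problems:
  - (a) We give a semi-bandit policy with regret $\tilde O(n\sqrt{(c+d)T})$. Not knowing the graph thus costs as much as $d$ additional channels (Theorem 5).
  - (b) For mutual interference, we obtain the rate of ColorBand-1 plus an additive term, whatever the degree (Theorem 8).
  - (c) We show that the exponent $2/3$ is attained under bandit feedback (Theorem 9).

**Related work.** For a known graph, the worst-case semi-bandit regret is of order $n\sqrt{cT}$ [2]. Under bandit feedback it is $n^2\sqrt{cT}$ up to logarithms [3, 4]. The confusion between fades and collisions is central to multi-player bandits without sensing [5, 6], where the conflict graph is complete and known. Bandits with network interference [7, 8] allow rewards to depend arbitrarily on the neighbours' actions, and their bounds are exponential in the degree. Yang, Draper and Nowak [9] reconstruct an interference graph from order $d^2\log n$ passive observations, but do not consider regret. We know of no earlier minimax rate for the present problem.

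We borrow several ideas. Theorem 2 uses the consistency graph of [12], and the local randomness of sparse linear systems as in [13]. The exponent $2/3$ comes from the usual trade-off for costly observations [14]. Our policies build on the update of ColorBand-1. Growing a partly known graph by querying its independent sets is a technique from graph learning [10, 11], and adding a logarithmic barrier to the entropy is due to [15].

## 2 Models and Objectives

### 2.1 Network and interference model

Each link $i\in[n]$ has a fixed set $N(i)\subseteq[n]\setminus\{i\}$ of *interferers*, with $|N(i)|\le d<n$. An allocation $M$ gives link $i$ a channel $M(i)\in[c]$ or leaves it idle, written $M(i)=0$. An active link is *jammed* if one of its interferers is active on the same channel. Interference is *mutual* if $i'\in N(i)$ implies $i\in N(i')$.

The conflict graph $G$ joins two links when either is an interferer of the other. For a graph $F$, let $\mathcal M(F)$ be the set of allocations in which adjacent links never share a channel. We identify an allocation with a matrix in $\{0,1\}^{n\times(c+1)}$ whose rows sum to one.

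### 2.2 Fading

In slot $t$, link $i$ obtains throughput $Y_i(t)=r_{ij}(t)\in[0,1]$ if it uses channel $j$ and is not jammed. Otherwise $Y_i(t)=0$. We put $r_{i0}(t)=0$.

In the *stochastic setting*, the $r_{ij}(t)$ are independent and their laws do not depend on $t$. In the *adversarial setting*, they form an arbitrary sequence fixed in advance. Lower bounds for the first setting apply to the second, and upper bounds for the second apply to the first.

### 2.3 Channel allocations and objectives

A policy knows $n,c,d,T$, but not the sets $N(i)$. It may select any allocation. It then observes every $Y_i(t)$ under *semi-bandit feedback*, and only $Y(t)=\sum_iY_i(t)$ under *bandit feedback*. With $\bullet$ denoting the entrywise inner product, its regret is

$$R(T)=\max_{M\in\mathcal M(G)}\mathbb E\sum_{t=1}^T M\bullet r(t)-\mathbb E\sum_{t=1}^TY(t).$$

Logarithms are natural, implied constants are absolute, and $\Lambda=\lceil\log(3ncT)\rceil$.

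## 3 Optimal Static Allocation

Let $M^\star$ attain the maximum above. It is the benchmark of [1], and permitting collisions does not improve it.

**Lemma 1.** *For every allocation, some allocation in $\mathcal M(G)$ gives each link the same throughput.*

**Proof.** Switch off all jammed links. The other active links remain unjammed, so no two of them on a common channel are adjacent in $G$. ∎

## 4 Stochastic Bandit Problem

This section states the two lower bounds. They are proved in the appendices.

### 4.1 Semi-bandit feedback

**Theorem 2.** *There are constants $\kappa,d_0>0$ such that the following holds whenever $c\ge1$, $d_0\le d<n$ and $T\le e^{\kappa d}$. There are Bernoulli reward laws, known to the policy, such that every policy satisfies*

$$R(T)\ge\kappa\, n\min\{T,\sqrt{dT}\}$$

*on some network whose conflict graph has maximum degree at most $d$.*

In the construction, a set of strong links has many equally good configurations. A group of weak links can transmit only when the active strong links agree with a password of order $d$ bits. One group's password fits a good configuration, and the others are decoys. Telling them apart requires reading a constant fraction of a password, and reading is possible only while many strong links earn nothing.

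Without interference, the problem consists of $n$ separate $c$-armed bandits. For $c\ge2$, this gives the lower bound $\Omega(n\min\{T,\sqrt{cT}\})$ [16]. If $d<d_0$ or $T>e^{\kappa d}$, then $d=O(\log 2T)$. Combining these facts with Theorems 2 and 5, we obtain the following for **all** $c\ge2$, $d<n$ and $T$, in both settings:

$$\text{minimax semi-bandit regret}=\tilde\Theta\Big(n\min\big\{T,\sqrt{(c+d)T}\big\}\Big).$$

Here the tilde hides powers of $\Lambda$.

### 4.2 Bandit feedback

When only the total throughput is observed, the fluctuations of a suspected interferer mask the link under test. This changes the exponent of $T$.

**Theorem 3.** *Let $c\ge1$, $d\ge10$, $n\ge2d+1$ and $T\le2^{d/4}$. There are reward laws on $[0,1]$, known to the policy, such that every policy with bandit feedback satisfies*

$$R(T)\ge\frac1{1600}\min\{T,(dT)^{2/3}\}$$

*on some network with at most $d$ interferers per link.*

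Taking $n=2d+1$ and $T=\lfloor2^{d/4}\rfloor$ rules out every bound of the form $\mathrm{poly}(n,c)\,T^{a}$ with $a<2/3$. The construction uses a continuous reward law. It therefore covers the adversarial model of [1], but not its Bernoulli model.

## 5 Adversarial Bandit Problem

Our three policies keep a growing graph $F_t$ of *declared* conflicts, with $F_1$ empty. Let $\mathcal P(F)$ be the convex hull of $\mathcal M(F)$. For parameters $\eta>0$ and $\beta\ge0$, put

$$\psi(x)=\sum_{i\in[n]}\sum_{j=0}^c\Big(\frac1\eta x_{ij}\log x_{ij}-\beta\log x_{ij}\Big),$$

and let $D_\psi$ be its Bregman divergence.

Start from $x_{ij}(1)=1/(c+1)$. In slot $t$, draw a *planned allocation* $M_t\in\mathcal M(F_t)$ with mean $x(t)$. After forming a reward estimate $\hat r(t)$, with $\hat r_{i0}(t)=0$, set

$$x(t+1)=\arg\max_{x\in\mathcal P(F_{t+1})}\ \big\{x\bullet\hat r(t)-D_\psi(x,x(t))\big\}.\tag{1}$$

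For $\beta=0$, this is the multiplicative update and KL projection of ColorBand-1.

Let $\bar x$ be the average of the $nc+1$ allocations with at most one active link. It has positive entries and lies in every $\mathcal P(F)$, so all iterates are positive.

**Lemma 4.** *Suppose $F_t\subseteq G$ for all $t$. Suppose $\hat r(t)=a(t)+b(t)$, where $\eta a_{ij}(t)\le1$ and $0\le x_{ij}(t)b_{ij}(t)\le\beta/2$. Then, for $u\in\mathcal P(G)$,*

$$\sum_t(u-x(t))\bullet\hat r(t)\le\psi(u)-\psi(x(1))+\sum_t x(t)\bullet\Big(\eta\,a(t)^2+\tfrac12b(t)\Big),$$

*where the square is entrywise. If $\beta=0$, then $\psi(u)-\psi(x(1))\le n\log(c+1)/\eta$.*

**Proof.** Since $u\in\mathcal P(F_{t+1})$, optimality in (1) gives

$$(u-x(t+1))\bullet\hat r(t)\le D_\psi(u,x(t))-D_\psi(u,x(t+1))-D_\psi(x(t+1),x(t)).$$

It remains to bound $(x(t+1)-x(t))\bullet\hat r(t)-D_\psi(x(t+1),x(t))$. In each coordinate, pair $a$ with the entropy and $b$ with the barrier, and maximize the two parts separately over the new value.

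The first maximum is $\frac x\eta(e^{\eta a}-1-\eta a)\le\eta xa^2$. The second is zero if $\beta=0$. Otherwise, with $z=xb/\beta\le1/2$, it is $\beta(-z-\log(1-z))\le\beta z^2\le xb/2$.

Now sum over $t$. All entries of $\nabla\psi(x(1))$ are equal, so $D_\psi(u,x(1))=\psi(u)-\psi(x(1))$. The last claim follows from $u_{ij}\log u_{ij}\le0$. ∎

In each proof below we analyse the *ideal run*, in which declarations of non-edges of $G$ are discarded. It agrees with the real run until the first such declaration. We show that one occurs with probability $O(1/T)$, so the two regrets differ by $O(n)$.

We write $\mathbb E_t$ for expectation given the history before slot $t$. The *planned reward* of link $i$ is

$$\rho_i(t)=\sum_jx_{ij}(t)r_{ij}(t).$$

### 5.1 Semi-bandit feedback: ProbeBand algorithm

A link is kept out of ordinary transmission until it has found all its interferers. It searches for them in a class of links that doubles at each stage. The planned allocation respects the conflicts found so far, which allows the link to be tested twice as often at each new stage. As a result, a larger class costs no more to search than a smaller one.

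Let $D$ be the smallest power of two that is at least $12(c+d+\Lambda)$. Define the integer $H\ge0$ by $8\Lambda\le D/2^H<16\Lambda$, and note that $H+1=O(\Lambda)$. Set

$$q_\ell=\frac{2^\ell}D,\quad K_\ell=\frac{3\Lambda}{q_\ell},\quad\gamma=\sqrt{\frac{D\Lambda^3}T},\quad\alpha=\frac\gamma{H+1},\quad\eta=\frac\alpha{2D},\quad\beta=0.$$

We assume $\gamma\le1/2$, since otherwise Theorem 5 follows from $R(T)\le nT$.

**Algorithm 1: ProbeBand**

*Initialization.* Give each link an independent uniform label $\lambda_i$ modulo $2^H$. Let $C_\ell(i)=\{i'\ne i:\lambda_{i'}\equiv\lambda_i \pmod{2^\ell}\}$. All links start in stage $H$.

*In each slot $t$:*

1. Draw $M_t$.
2. With probability $1-\gamma$, run a *data slot*. Admitted links follow $M_t$, and the others are idle.
3. Otherwise run a *test*, with a uniform level $\ell\in\{0,\dots,H\}$ and a uniform shift $v$ modulo $2^H$. Each link $i$ independently selects among the following exclusive options, and is idle in all remaining cases.
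   - For each $j\in[c]$ with $j+v\equiv\lambda_i\pmod{2^\ell}$, it *probes* $j$ (transmits on it) with probability $q_\ell$.
   - With probability $1/2$ it *follows*. It then transmits on $j=M_t(i)$, provided that $\ell<H$, $j\ne0$ and $j+v\equiv\lambda_i\pmod{2^{\ell+1}}$.
4. A link $i$ in stage $\ell$ *scores* if $Y_i(t)>0$ in a test of level $\ell$. At its $K_\ell$-th score, declare a conflict with every member of $C_\ell(i)$ that was absent from its channel at all these scores. The link moves to stage $\ell-1$, or is *admitted* if $\ell=0$.
5. Apply (1) with the following estimates, according to the status of $i$ at the start of the slot:

$$\hat r_{ij}(t)=\begin{cases}1-\dfrac{(1-Y_i(t))\,\mathbf 1\{\text{data slot},\ M_t(i)=j\}}{(1-\gamma)x_{ij}(t)}&\text{if }i\text{ is admitted},\\[2ex]\eta^{-1}Y_i(t)\,\mathbf 1\{i\text{ probes }j\text{ in a test of level }H\}&\text{otherwise.}\end{cases}$$

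Step 3 is well defined, because the probing probabilities sum to at most $q_\ell\lceil c/2^\ell\rceil\le(c+2^\ell)/D<1/2$.

**Theorem 5.** *For every network with at most $d$ interferers per link and every reward sequence, ProbeBand satisfies*

$$R(T)=O\big(n\Lambda^2\sqrt{(c+d)T}\big).$$

**Proof.** We first check the declarations.

**Lemma 6.** *On leaving stage $\ell$, link $i$ has declared all of $N(i)\cap C_\ell(i)$. The probability that a non-edge is ever declared is $O(1/T)$.*

*Proof.* An interferer cannot be on the channel of a link that scores. This gives the first claim.

Now fix $i'\in C_\ell(i)\setminus N(i)$ and a test of level $\ell$. Condition on the past, $M_t$, $v$ and the choices of all links except $i'$. This determines whether $i$ scores. If it scores on $j$, then $j+v\equiv\lambda_{i'}\pmod{2^\ell}$, so $i'$ is on $j$ with probability at least $q_\ell$.

Hence $i'$ misses all $K_\ell$ scores with probability at most $(1-q_\ell)^{K_\ell}\le e^{-3\Lambda}$. Take a union bound over $i,i',\ell$. ∎

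The variable $|N(i)\cap C_\ell(i)|$ is binomial, with mean at most $D/(12\cdot2^\ell)$. A binomial variable $X$ satisfies $\mathbb P(X\ge z)\le2^{-z}$ for $z\ge6\mathbb EX$. So, except with probability $n(H+1)2^{-4\Lambda}=O(1/T)$,

$$q_\ell\,|N(i)\cap C_\ell(i)|\le\tfrac12\qquad\text{for all }i,\ell.\tag{2}$$

Fix labels that satisfy (2). The other labels contribute $O(n)$ to the regret.

**Lemma 7.** *The expected total planned reward of a link before its admission is $O(D\Lambda^2/\alpha)$.*

*Proof.* Suppose $i$ is in stage $\ell<H$ and $M_t(i)=j\ne0$. With probability $\alpha2^{-\ell-2}$, the slot is a test of level $\ell$ in which $i$ follows onto $j$.

Any other link that follows onto $j$ lies in $C_{\ell+1}(i)$ and is assigned $j$ by $M_t$. It is not an interferer of $i$, by Lemma 6 and because $M_t\in\mathcal M(F_t)$. Any link that probes $j$ lies in $C_\ell(i)$. By (2), link $i$ is therefore unjammed with probability at least $1/2$.

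Averaging over $M_t$, the link scores with probability at least $\alpha2^{-\ell-3}\rho_i(t)$. It scores at most $K_\ell$ times in this stage. Its expected planned reward in the stage is thus at most $2^{\ell+3}K_\ell/\alpha=24D\Lambda/\alpha$.

In a test of level $H$, link $i$ probes any given channel with probability $2^{-H}q_H=1/D$, and is then unjammed with probability at least $1/2$. In stage $H$ it therefore scores with probability at least $\alpha\rho_i(t)/(2D)$. This stage contributes at most $2DK_H/\alpha\le96D\Lambda^2/\alpha$. Summing over the stages proves the lemma. ∎

An admitted link is never jammed in a data slot. Its estimates are thus unbiased, and

$$\sum_jx_{ij}(t)\,\mathbb E_t\hat r_{ij}(t)^2\le1+\frac c{1-\gamma}\le3c.$$

For a link not yet admitted, the computation for level $H$ gives

$$r_{ij}(t)\le\mathbb E_t\hat r_{ij}(t)\le2r_{ij}(t),\qquad\eta\,\mathbb E_t\hat r_{ij}(t)^2\le2r_{ij}(t).$$

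In both cases $\eta\hat r_{ij}(t)\le1$.

Let $A$ and $U$ be the expected total planned rewards of all links after and before admission, respectively. Lemma 4 with $u=M^\star$ and $b=0$ yields

$$\sum_tM^\star\bullet r(t)\le A+4U+\frac{n\Lambda}\eta+3\eta ncT.$$

The policy earns at least $(1-\gamma)A\ge A-\gamma nT$. Lemma 7 gives $U=O(nD\Lambda^3/\gamma)$. Therefore

$$R(T)=O\Big(\gamma nT+\frac{nD\Lambda^3}\gamma\Big)=O\big(n\sqrt{D\Lambda^3T}\big).$$

Since $D=O((c+d)\Lambda)$, the theorem follows. ∎

### 5.2 Semi-bandit feedback with mutual interference

Under mutual interference, one success at either end shows that two links on the same channel are compatible. Tests can then be confined to links that have little to lose.

**Theorem 8.** *If interference is mutual, there is a policy, which does not use $d$, such that*

$$R(T)\le2n\sqrt{(c+1)T\log(c+1)}+O\big(n^2(n+c)\Lambda\big).$$

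For $c=2$ and $T=n^4$, this is $\tilde O(n\sqrt T)$. Theorem 2 with $d=n-1$ gives $\Omega(n^{3/2}\sqrt T)$ for the same parameters. One-sided conflicts are thus essential to that lower bound.

**Proof.** Each pair of links is *open*, *cleared* or *declared*, and all pairs start open. A link is *doubtful* in slot $t$ if $M_t$ puts it on the same channel as a link with which it forms an open pair. The policy acts as follows.

1. Links that are not doubtful follow $M_t$.
2. Draw $i$ uniformly from $[n]$. If $i$ is doubtful, choose an open partner $i'$ on its planned channel. Link $i$ transmits on this channel, and $i'$ joins it with probability $1/2$. All other doubtful links are idle.
3. If this test gives $Y_i(t)>0$, clear the pair when $i'$ transmitted, and give the pair a *strike* otherwise. Declare the pair after $K=4\Lambda$ strikes.

By mutuality, cleared pairs are non-edges. So links that are not doubtful are never jammed, and the tested link can be jammed only by $i'$. For a non-edge, success is independent of the coin, and $K$ strikes occur with probability at most $2^{-K}$. In the ideal run such a pair is cleared instead.

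Let $y_{ij}(t)$ be the probability, given the past, that $M_t(i)=j$ and $i$ is doubtful. A strike occurs with probability at least $y(t)\bullet r(t)/(2n)$. There are at most $Kn^2/2$ strikes, so

$$\mathbb E\sum_ty(t)\bullet r(t)\le Kn^3.\tag{3}$$

Use (1) with $\beta=4n$, $\eta=\sqrt{\log(c+1)/((c+1)T)}$ and $\hat r=a+b$. Omitting the slot index, these are

$$a_{ij}=\frac{x_{ij}-y_{ij}-(1-Y_i)\mathbf 1\{M_t(i)=j,\ i\text{ not doubtful}\}}{x_{ij}},$$

$$b_{ij}=\frac{2nY_i\,\mathbf 1\{i\text{ is tested on }j\text{ without its partner}\}}{x_{ij}}.$$

The estimate is unbiased and meets the conditions of Lemma 4. Moreover, $\mathbb E_t[x\bullet a^2]\le n(c+1)$ and $\mathbb E_t[x\bullet b]=y\bullet r$.

Take $u=(1-1/T)M^\star+\bar x/T$, whose total reward is within $n$ of that of $M^\star$. It satisfies

$$\psi(u)-\psi(x(1))\le n\log(c+1)/\eta+\beta n(c+1)\Lambda.$$

The policy earns at least $(x(t)-y(t))\bullet r(t)$ in conditional expectation. Lemma 4 and (3) now give

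$$R(T)\le\frac{n\log(c+1)}\eta+\eta n(c+1)T+4n^2(c+1)\Lambda+\tfrac32Kn^3+O(n).$$

Substituting $\eta$ and $K$ completes the proof. ∎

### 5.3 Bandit feedback

**Theorem 9.** *Under bandit feedback, there is a policy such that, for every network and reward sequence,*

$$R(T)=O\big(n^{5/3}(c\Lambda)^{1/3}T^{2/3}\big).$$

**Proof.** Let $\gamma=(n^2c\Lambda/T)^{1/3}$. The claim is $R(T)=O(\gamma nT)$, so we may assume $\gamma\le1$. Put $B=n^2c/\gamma=\gamma^2T/\Lambda$.

With probability $1-\gamma$, play $M_t$. Otherwise draw $(i,i',j)$ uniformly from $[n]^2\times[c]$, and activate only $i$ and $i'$, both on $j$. Let $Z_{ii'j}(t)$ equal $BY(t)$ for the triple drawn and zero for every other triple. In a slot where $M_t$ is played, all these variables are zero.

The estimate $\hat r_{ij}=Z_{iij}$ is unbiased. Use it in (1) with $\beta=0$ and $\eta=\gamma/B$. Lemma 4 gives

$$\sum_tM^\star\bullet r(t)-\mathbb E\sum_{t,i}\rho_i(t)\le\frac{n\Lambda}\eta+\eta nBT=2\gamma nT.$$

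For $i\ne i'$, let

$$W_{ii'}(t)=\sum_{j\in[c]}x_{ij}(t)\big(Z_{iij}(t)+Z_{i'i'j}(t)-Z_{ii'j}(t)\big).$$

Declare the pair when the running sum of $W_{ii'}$ exceeds $S=12\gamma T$. The conditional mean of $W_{ii'}(t)$ is zero for a non-edge, and is at least $\rho_i(t)$ if $i'\in N(i)$.

We have $|W_{ii'}|\le2B$ and $\mathbb E_tW_{ii'}^2\le6B$. By Freedman's inequality [17], the probability that a given running sum ever deviates by more than $S$ from the sum of its conditional means is at most

$$2\exp\Big(-\frac{S^2}{12BT+8BS/3}\Big)\le2e^{-3\Lambda}.$$

So, with probability $1-O(1/T)$, no non-edge is declared, and each link has all its interferers declared once its total planned reward exceeds $2S$. Jamming therefore costs at most $n(2S+1)+O(n)$ in expectation. The tests cost at most $\gamma nT$. ∎

### 5.4 Implementation

The policies need the optimization step (1) and a decomposition of $x(t)$ into allocations. Their other operations are polynomial in the sizes of the network and of this decomposition. The static problem is already NP-hard on general graphs [1], and we make no claim of computational efficiency. The lower bounds allow unlimited computation.

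## 6 Conclusion

Under semi-bandit feedback, the guarantee of ColorBand-1 extends to unknown conflict graphs in two cases: up to logarithms when $d=O(c)$, and up to an additive term when interference is mutual. In general, $c$ must be replaced by $c+d$. Under bandit feedback, the exponent of $T$ rises from $1/2$ to $2/3$.

We have not determined the logarithmic factors, the polynomial factor between Theorems 3 and 9, or the best additive term in Theorem 8. We also leave open whether Theorem 5 can be achieved without a bound on $d$.

## A Proof of Theorem 2

Only channel 1 has nonzero rewards, so we treat links on other channels as idle. Let $k$ be the largest multiple of 8 with $9k\le d$. We construct a random *cell* of at most $9k$ links on which every policy has expected regret $\Omega(k\min\{T,\sqrt{kT}\})$.

**Step 1: a sparse matrix.** For a constant $\delta\in(0,1/4)$ and $h=\lfloor\delta k\rfloor$, there is a matrix $A\in\mathbb F_2^{k\times k/8}$ with at most three ones per row, any $2h$ of whose rows are linearly independent.

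To see this, let each row be a sum of three independent uniform unit vectors. If $m$ given rows sum to zero, their $3m$ unit vectors can be split into equal pairs. This has probability at most $(3m)^{3m/2}(8/k)^{3m/2}$. The failure probability is thus at most

$$\sum_{m=1}^{2h}\Big(\frac{ek}m\Big)^m\Big(\frac{24m}k\Big)^{3m/2}\le\sum_{m\ge1}\big(e\,24^{3/2}\sqrt{2\delta}\big)^m<1$$

for small $\delta$. Fix such an $A$. For uniform $z$, any $2h$ coordinates of $Az$ are independent uniform bits.

**Step 2: the cell.** For each row $a$ and each assignment $\phi$ of the variables in that row, create a *strong link* $(a,\phi)$ with reward 1. Its *parity* is the sum of the values of $\phi$ modulo 2. Two strong links jam each other if their assignments disagree on a common variable. Nothing else jams a strong link.

Active unjammed strong links lie in distinct rows, and their assignments extend to a common vector $z$. Their parities are then the corresponding coordinates of $Az$.

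Set

$$w=\frac k4\min\{1,\sqrt{k/T}\},\qquad s=\lceil w\rceil,\qquad J=\lfloor k/s\rfloor,\qquad\bar w=\min\{1,w\}.$$

Add $J$ groups of $s$ *weak links*, each with Bernoulli rewards of mean $w/s$. Weak links in different groups jam each other. Group $g$ has a password $\sigma_g\in\mathbb F_2^k$. Its links are also jammed by every strong link $(a,\phi)$ whose parity differs from $\sigma_{g,a}$.

Under the law $\mathbb P_0$, the passwords are independent and uniform. Under $\mathbb P_g$, the password $\sigma_g$ is instead $Az$ for an independent uniform $z$. We draw the cell from $\mathbb P=J^{-1}\sum_g\mathbb P_g$. Under $\mathbb P_g$, the optimal mean reward is $k+w$. It is attained by group $g$ together with the strong links that agree with $z$.

**Step 3: costly slots and hits.** Call a slot *cheap* if at least $3k/4$ strong links are active and unjammed, and *costly* otherwise. This depends only on the chosen allocation. A *hit* is a cheap slot in which some weak link is active and unjammed.

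The gap to the optimal mean reward is always nonnegative. It is at least $k/4\ge w$ in a costly slot, and at least $w$ in a cheap slot that is not a hit.

Put $L=\lfloor Jh/(8\bar w)\rfloor$. Let $\mathcal E$ be the event that some hit is preceded by at most $L$ costly slots. Outside $\mathcal E$, either there is no hit or there are more than $L$ costly slots. The expected regret is therefore at least

$$(1-\mathbb P(\mathcal E))\min\{k(L+1)/4,\ wT\}.\tag{4}$$

**Step 4: bounding $\mathbb P(\mathcal E)$.** Simulate the policy with the same rewards and internal randomness, and halt before costly slot number $L+1$. Report the strong throughputs correctly. In cheap slots, report zero for all weak links.

In a costly slot, all weak throughputs are zero unless exactly one group $g$ is active and one of its active links has reward 1. In that case, go through the active strong links in a fixed order. Compare each parity with the corresponding bit of $\sigma_g$, and stop at the first mismatch. This determines the true feedback, which we report.

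Until it halts, the simulation chooses the same allocations as the real run, up to and including the first hit. On $\mathcal E$, it therefore chooses an allocation that is a hit.

Let $Q_g$ be the number of distinct bits of $\sigma_g$ that the simulation reads. A costly slot starts a comparison with probability at most $\bar w$. Under $\mathbb P_0$, each newly read bit causes a mismatch with probability $1/2$. Hence

$$\sum_g\mathbb E_0Q_g\le2\bar wL\le Jh/4.\tag{5}$$

Under $\mathbb P_g$, the event $\mathcal E$ implies one of the following three events.

*(i) A group other than $g$ is hit.* Its password then agrees with some vector $Az$ in at least $3k/4$ coordinates. By Hoeffding's inequality and a union bound, this has probability at most $J2^{k/8}e^{-k/8}$.

*(ii) $Q_g>h$.* Fix all randomness except $\sigma_g$. This event is then decided by a decision tree of depth $h$ on $\sigma_g$. By Step 1, it has the same probability under $\mathbb P_g$ as under $\mathbb P_0$. By (5) and Markov's inequality, its probability averaged over $g$ is at most $1/4$.

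*(iii) Group $g$ is hit in a slot before which at most $h$ bits of $\sigma_g$ were read.* Fix the slot. Its active strong links cover at least $3k/4\ge2h$ rows, of which at least $h$ are unread. Choose one active link in each of the first $h$ such rows. A hit requires all $h$ parities to match $\sigma_g$. This necessary condition is decided by a tree of depth at most $2h$. By Step 1, its probability under $\mathbb P_g$ equals that under $\mathbb P_0$, which is at most $2^{-h}$. Summing over slots gives $T2^{-h}$.

Since $J\le k$, we conclude that

$$\mathbb P(\mathcal E)\le k(2/e)^{k/8}+\tfrac14+T2^{-h}\le\tfrac12,$$

provided that $d_0$ is large enough and $\kappa$ is small enough.

**Step 5: conclusion.** We have $J\ge k/(2s)$ and $s\bar w\le2w$, so $L+1\ge kh/(32w)$. The bound (4) is thus at least

$$\frac12\min\Big\{\frac{k^2h}{128w},\,wT\Big\}\ge\frac h{64}\min\{T,\sqrt{kT}\}.$$

Form the network from $\lfloor n/(9k)\rfloor$ independent cells, and make any remaining links isolated with zero rewards. All degrees are at most $d$, and the reward laws do not depend on the passwords.

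Regret is additive over cells. The bound applies to each cell, since the other cells can be treated as internal randomness of the policy. The expected regret is therefore $\Omega(n\min\{T,\sqrt{dT}\})$, and some realization of the network attains this bound. ∎

## B Proof of Theorem 3

Again only channel 1 has nonzero rewards. Create $d$ pairs of strong links $(a,0),(a,1)$. Link $(a,0)$ jams $(a,1)$, and nothing else jams a strong link. Each pair with an active member thus has exactly one active unjammed member. Strong rewards have density $f(z)=2\sin^2(\pi z)$ on $[0,1]$, with mean $1/2$.

Add one weak link with constant reward $w=\min\{1,(d^2/T)^{1/3}\}$. For a uniform password $\sigma\in\{0,1\}^d$, its interferers are the links $(a,1-\sigma_a)$. Any remaining links are isolated and have zero rewards. The optimal mean reward is $d/2+w$.

Call a slot *cheap* if at least $3d/4$ pairs have an active member, and *costly* otherwise. A *hit* is a cheap slot in which the weak link is active and unjammed. The gap is at least $d/8\ge w$ in a costly slot, and at least $w$ in a cheap slot that is not a hit. Let $L=\lfloor d/(100w^2)\rfloor$, and let $\mathcal E$ be the event that some hit is preceded by at most $L$ costly slots.

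Simulate the policy with the weak reward removed in cheap slots, and halt before costly slot number $L+1$. Let $\mathcal T$ be the transcript, including the policy's random seed. Each cheap allocation is a hit for at most $2^{d/4}$ passwords. So $\mathcal T$ determines a list of at most $T2^{d/4}\le2^{d/2}$ passwords. The two runs choose the same allocations until the first hit or the halt, so this list contains $\sigma$ on $\mathcal E$.

We now bound the mutual information $I(\sigma;\mathcal T)$. Given the past, an observation is independent of $\sigma$ unless the slot is costly and some strong link is active. In that case it equals $Z+wX$ plus independent noise. Here $Z$ has density $f$, and the bit $X$ is determined by $\sigma$ and the allocation.

Put $f_b(z)=f(z-bw)$ and $\bar f=(f_0+f_1)/2$. The information gained in such a slot is at most

$$\max_b\mathrm{KL}(f_b,\bar f)\le\frac12\int\frac{(f_0-f_1)^2}{f_0+f_1}\le\int\big(\sqrt{f_0}-\sqrt{f_1}\big)^2\le w^2\int\big((\sqrt f)'\big)^2=\pi^2w^2.$$

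The first inequality bounds KL by the $\chi^2$ divergence. The last one uses that $\sqrt f$, extended by zero, is absolutely continuous on $\mathbb R$.

By the chain rule, $I(\sigma;\mathcal T)\le\pi^2w^2L\le d/10$. Fano's inequality for lists gives

$$\mathbb P(\mathcal E)\le\frac{d/10+\log2}{(d/2)\log2}<\frac12.$$

As in (4), the regret averaged over $\sigma$ is at least

$$\frac12\min\Big\{\frac{d^2}{800w^2},\,wT\Big\}\ge\frac1{1600}\min\{T,(dT)^{2/3}\}.$$

Some password attains this bound. ∎
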